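# Two thresholds for the measurement summary of conditional functional normalizing flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional functional normalizing flow of Zhao, Lu, Jia and Zhou accepts any number of sensors by compressing the measurements into $M$ weighted sums of prior eigenfunctions. We determine how accurate any method that reads only this summary can be. The setting is their one-dimensional elliptic source problem, with $n$ independent uniform sensors. For exact data and sources in a $C^s$ ball around a positive constant, the minimax $L^2$ error has three regimes.

- For $n^{1/(2s+5)}\le M\le cn/\log n$, it is of order $n^{-s/(2s+5)}$, the classical rate for noise of order one.
- For $n/\log n\ll M\ll n$, it is $n^{-3s/(2s+7)+o(1)}$.
- For $M\ge 2n$, it is $n^{-s+o(1)}$.

Under their Gaussian prior, with noise level $n^{-3/8}\le\sigma\le\sigma_0$ for a small constant $\sigma_0$ and with $M\le cn/\log n$, the expected training loss of every conditional flow is at least $c\sigma^{-2}n^{1/8}$. The main tool is an inequality showing that trigonometric sums of degree at most $cn/\log n$ confuse the weights of random points with their density.

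**Keywords:** inverse problems, conditional normalizing flow, amortized inference, summary statistics, minimax lower bounds.

## 1. Introduction

In Bayesian inverse problems for partial differential equations, each data set defines a new posterior measure on a function space [2]. Amortized methods train a single network to output an approximation of this measure for any data set. The network has an input of fixed length, so the measurements are compressed first, often with an adjoint operator [3].

Zhao, Lu, Jia and Zhou [1] follow this approach in their conditional method CNF-iVI. Given sensors $x_1,\dots,x_n$ and readings $d_1,\dots,d_n$, the network receives

$$
v_j=\sum_{i=1}^n d_i\,\phi_j(x_i),\qquad 0\le j<M, \tag{1.1}
$$

where the $\phi_j$ are eigenfunctions of the prior covariance. This input is designed for sensors whose number and positions vary. The authors obtain only a rough posterior from the conditional network, and attribute this to its limited capacity. We ask how far better networks, better flows or a longer summary can improve the result when the sensors do vary.

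Three lines of earlier work are relevant.

- **Pooled representations.** Universal continuous sum-pooled networks need a latent dimension that grows with the size of the input set [4, 5]. These are worst-case statements. For neural processes, Young gives lower bounds at fixed context locations [6] and upper bounds on the cost of amortization [7].
- **Super-resolution.** By Prony's argument, $2n$ exact moments determine a measure with $n$ atoms. Lower bounds such as Moitra's [8] concern noisy moments and specially chosen atoms.
- **Regression from marginal statistics.** The closest work that we know is that of Li, Cai and Li [9]. For sparse linear regression with Gaussian design, they prove that observing $X^Ty$ without $X^TX$ adds the signal variance to the noise variance in the minimax rate.

Our first regime shows the same effect as [9], but the Gaussian structure is missing. All $M$ features of a sensor are functions of one real number, and exact data provide no noise to hide their algebraic relations. These relations do become usable once $M$ passes $n/\log n$, well before Prony's argument applies.

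This work makes three contributions.

- We find the minimax exponent of the summary (1.1) in three ranges of $M$, for the elliptic problem of [1] with uniform random sensors, exact data and positive Hölder sources. The ranges are separated by thresholds of order $n/\log n$ and $n$.
- Below the first threshold, we prove that the CNF-iVI objective diverges with $n$ for every architecture, under the prior of [1] and in a range of small noise levels. Appending unweighted sums over the sensors removes this obstruction.
- We prove an exchange inequality between the weights and the density of random points, valid for up to $cn/\log n$ trigonometric sums.

Section 2 states the results for the inverse problem, and Section 3 states the probabilistic tools. Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Limits of the Measurement Summary

### 2.1. Inverse Problem and Summary

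Fix $\beta>0$. As in [1, Subsection 4.1], the source $u$ and the state $w$ satisfy

$$
-\beta w''+w=u\ \text{ in }(0,1),\qquad w'(0)=w'(1)=0 .
$$

The sensors $x_i$ are independent and uniform on $(0,1)$. The readings are $d_i=w(x_i)+\sigma\epsilon_i$, with independent standard normal $\epsilon_i$. The Neumann covariance $\mathcal C_0=(I-\alpha\Delta)^{-2}$, with $\alpha>0$, has eigenfunctions $\phi_0=1$ and $\phi_j=\sqrt2\cos\pi jx$. The summary $v\in\mathbb R^M$ is given by (1.1).

An *estimator* is any measurable function of $v$ and of independent randomness. It may depend on $n$, $M$ and $\sigma$. In particular, the mean of a conditional flow and a sample from it are estimators.

We identify functions on $(0,1)$ with their even extensions to $\mathbb T=\mathbb R/2\mathbb Z$. Unmarked integrals and $L^2$ norms use the uniform probability measure. Constants $c,C>0$ may change from line to line. They depend at most on $\alpha$, $\beta$ and the smoothness $s$ below, and $n$ is always sufficiently large.

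### 2.2. Exact Data

For $s>0$, define

$$
\mathcal U^s=\{u \text{ even}:\ \|u-1\|_{C^s(\mathbb T)}\le 1/2\},\qquad
\mathcal R(n,M)=\inf_{\hat u}\sup_{u\in\mathcal U^s}\mathbb E\|\hat u-u\|_2 .
$$

**Theorem 2.1.** Let $\sigma=0$. There is an absolute constant $c_1>0$ for which the following statements hold.

1. If $n^{1/(2s+5)}\le M\le c_1n/\log n$, then $\mathcal R(n,M)\asymp n^{-s/(2s+5)}$.
2. If $M=o(n)$, then $\mathcal R(n,M)\ge n^{-3s/(2s+7)-o(1)}$. Conversely, for each $\varepsilon>0$ there is $C_\varepsilon$ such that $\mathcal R(n,M)\le n^{-3s/(2s+7)+\varepsilon}$ whenever $M\ge C_\varepsilon n/\log n$. Hence
$$
\mathcal R(n,M)=n^{-3s/(2s+7)+o(1)}\qquad\text{if } n/\log n\ll M\ll n .
$$
3. If $M\ge2n$, then $\mathcal R(n,M)=n^{-s+o(1)}$.

Consider $s=3/2$, the borderline regularity of prior samples. The three exponents are then $3/16$, $9/20$ and $3/2$. Lengthening the summary from $n^{1/8}$ to $c_1n/\log n$ gains only a constant factor in accuracy. Multiplying its length by one further constant gains a power of $n$.

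**Remark 2.1.** The middle regime arises because sensor counts are integers. For the correct state $w$, the sum $\sum_{x_i\le y}d_i/w(x_i)$ is an integer. The summary gives only a smoothed version of this sum, which retains a bias of size at least $e^{-Cn/M}$ modulo one. For $M\gg n/\log n$ the bias can be detected, and an error in $w$ appears as an accumulating phase. This resembles the mechanism behind the $n^{-3/2}$ rate in frequency estimation [10].

### 2.3. Training Loss under the Gaussian Prior

Now let $u\sim\mathcal N(0,\mathcal C_0)$, and let $\mu_{(x,d)}$ be the posterior given all sensors and readings. The population objective of CNF-iVI is $\mathbb E\,D_{\rm KL}(\nu(v)\|\mu_{(x,d)})$, where $\nu(v)$ is the measure produced by the flow.

**Theorem 2.2.** There is $\sigma_0>0$, depending only on $\alpha$ and $\beta$, with the following property. If $n^{-3/8}\le\sigma\le\sigma_0$ and $M\le c_1n/\log n$, then every probability kernel $v\mapsto\nu(v)$ and every estimator $\hat u$ satisfy

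$$
\mathbb E\,D_{\rm KL}(\nu(v)\|\mu_{(x,d)})\ge c\,\sigma^{-2}n^{1/8},\qquad
\mathbb E\|\hat u-u\|_2^2\ge c\,n^{-3/8}.
$$

In contrast, the posterior covariance has trace at most $C(\sigma^2/n)^{3/8}$ with probability tending to one.

The obstruction disappears if the summary also records where the sensors lie. This device is the density channel of convolutional neural processes [11].

**Proposition 2.1.** Let $\sigma>0$, and append the sums $\sum_i\phi_j(x_i)$, $j<2M$, to $v$. There is a Gaussian measure $\nu$, depending only on this enlarged summary, such that

$$
\mathbb E\,D_{\rm KL}(\nu\|\mu_{(x,d)})\le\delta(1+2\delta),\qquad \delta=Cn\sigma^{-2}M^{-7}.
$$

## 3. Trigonometric Sums of Random Sensors

Giving the sensors independent random signs makes them uniform on $\mathbb T$ and leaves $v$ unchanged. We use this convention here and in the proofs of the lower bounds. For $1\le K\le n$, define

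$$
f(x)=\Big(-\frac{\sqrt2\cos\pi jx}{\pi j}\Big)_{j=1}^K,\qquad V_m=\sum_{i=1}^mf(x_i),\qquad V=V_n .
$$

Then $|f|\le1$ and $\int f=0$, and the components of $f'$ are orthonormal. Call $(x_1,\dots,x_m)$ *$\Lambda$-good* if every real trigonometric polynomial $\psi$ of degree at most $K$ satisfies

$$
\Lambda^{-1}\|\psi\|_2^2\le \frac1m\sum_{i=1}^m\psi(x_i)^2\le\Lambda\|\psi\|_2^2 .
$$

All constants in this section are absolute.

**Lemma 3.1.** Let $n/4\le m\le n$.

(a) The points are $4/3$-good except with probability $Cne^{-cn/K}$.

(b) If $K=o(n)$, there is $\Lambda=n^{o(1)}$ such that they are $\Lambda$-good except with probability $n^{-10}$.

The next lemma obtains smoothness from the randomness of the positions alone.

**Lemma 3.2.** Let $n/4\le m\le n$ and $\Lambda\ge1$, and let $\varepsilon$ be the probability that $m$ points are not $\Lambda$-good. For every Borel function $F:\mathbb R^K\to[-1,1]$, there is a holomorphic function $G$ on $\{q\in\mathbb C^K:|q|<c\Lambda^{-3}nK^{-3/2}\}$ such that

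$$
|G(q)|\le\exp(C\Lambda^7K^2|q|^2/n),\qquad |G(q)-\mathbb EF(V_m+q)|\le\varepsilon\ \text{ for real }q .
$$

Moreover, for every $q\in\mathbb R^K$,

$$
|\mathbb EF(V_m+q)-\mathbb EF(V_m)|\le C\Lambda^4\sqrt n\,|q|+2\varepsilon. \tag{3.1}
$$

Let $T_yF=F(\cdot+f(y))$ and $\bar T=\int T_y\,dy$. The Hoeffding kernels of $F(V_m)$ are

$$
F_l(y_1,\dots,y_l)=\Big[\bar T^{\,m-l}\prod_{j=1}^l(T_{y_j}-\bar T)F\Big](0).
$$

Orthogonality of the Hoeffding decomposition [12] gives $\sum_l\binom ml\|F_l\|_2^2=\mathbb EF(V_m)^2$. Lemma 3.2 lets us control these kernels on the diagonal as well.

**Lemma 3.3.** There is $c_0>0$ with the following property. Let $K\le c_0n/\log n$, $k=\lceil10\log n\rceil$, $n-2\le m\le n$ and $|F|\le1$. Then, for $1\le l\le k+1$,

$$
\Big(\int F_l(y,\dots,y)^2\,dy\Big)^{1/2}\le Cn^{-1/2}\vartheta^{\,l-1}+n^{-10},\qquad \vartheta=C\sqrt{K\log n/n}\le e^{-1}.
$$

For a bounded function $a$, put

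$$
\bar a=\frac1n\sum_ia(x_i),\qquad q_a=\sum_i(a(x_i)-\bar a)f(x_i).
$$

The vector $q_a$ is the velocity of $V$ when the weights of the points change at rate $a$, with the total weight held fixed. If instead the density of the points changes at rate $a$, then $\mathbb EF(V)$ changes at rate $\operatorname{Cov}(F(V),\sum_ia(x_i))$.

**Theorem 3.1.** Let $F\in C^1(\mathbb R^K)$ satisfy $|F|\le1$ and $|\nabla F|\le n^5$.

(a) If $K\le c_0n/\log n$, then

$$
\Big|\mathbb E[q_a\cdot\nabla F(V)]-\operatorname{Cov}\Big(F(V),\sum_ia(x_i)\Big)\Big|\le C\sqrt{K\log n}\,\|a\|_2 .
$$

In particular, $|\mathbb E[q_a\cdot\nabla F(V)]|\le C\sqrt n\,\|a\|_2$.

(b) If $K=o(n)$, and $F\in C^2$ with $\|\nabla^2F\|\le n^9$, then, uniformly in $F$ and $a$,

$$
|\mathbb E[q_a\cdot\nabla F(V)]|\le n^{o(1)}\Big(n^{3/2}\Big|\int af\Big|+n\|a\|_2\Big).
$$

## 4. Conclusion

In the model studied here, the summary limits the accuracy of CNF-iVI regardless of the network and the flow. For exact data below the first threshold, a linear estimator already attains the minimax rate. Better rates require a summary of nearly the size of the data, or different information such as the unweighted sums in Proposition 2.1.

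The results are asymptotic, one-dimensional and specific to random sensors. They do not explain the conditional experiments of [1], which use a fixed grid. They also do not constrain the retraining step of [1], which returns to the raw data. We leave open the exponents inside the windows $M\asymp n/\log n$ and $M\asymp n$, and the thresholds in higher dimensions.

## 5. Appendix

### 5.1. Proof of Lemma 3.1

**(a)** We use the matrix Chernoff inequality [13]. Take $m$ independent positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $R$. Their average has spectrum in $[3/4,4/3]$ except with probability $2de^{-cm/R}$. Apply this to the Gram matrix of the orthonormal trigonometric basis, where $d=R=2K+1$.

**(b)** The argument is a discrete version of local proofs of the Logvinenko–Sereda inequality [14]. Divide $\mathbb T$ into equal arcs of length $\ell\asymp\log n/n$. Choose them so that each arc consists of $L=\lceil20\log n\rceil$ equal cells of probability between $5/m$ and $10/m$.

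At least half the cells of a given arc are empty with probability at most $2^Le^{-5L/2}$. Together with a binomial tail bound, this shows the following, except with probability $n^{-10}$: every arc has at least $L/2$ occupied cells and at most $60L$ points.

Let $g$ be a trigonometric polynomial of degree at most $K$. The Sobolev inequality on each arc $I$ and Bernstein's inequality give

$$
\sum_I\ell\sup_I|g|^2\le C(1+K\ell)^2\|g\|_2^2 . \tag{5.1}
$$

This proves the upper sampling bound with constant $C\log^2n$.

For the lower bound, put $p=\lceil C_0(1+K\ell)\rceil=o(\log n)$. In every arc, choose $p$ sensors at mutual distance at least $\ell/(4p)$. Their Lagrange basis polynomials are bounded by $C^p$ on the arc. The interpolation error for $\psi$ is at most $\ell^p\sup_I|\psi^{(p)}|/p!$. Applying (5.1) to $\psi^{(p)}$ gives

$$
\|\psi\|_2^2\le C^p\ell\sum_i\psi(x_i)^2+C(1+K\ell)^2(e\pi K\ell/p)^{2p}\|\psi\|_2^2 .
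$$

For large $C_0$, the last coefficient is at most $1/2$. Since $C^pm\ell=n^{o(1)}$, the proof is complete. ∎

### 5.2. Proof of Lemma 3.2

**Step 1: a flow that translates $V_m$.** Let $\mathcal G\subset\mathbb T^m$ be the set of good configurations, and let $\rho=c'\Lambda^{-2}/K$ with $c'$ small. We work with complex $x$ at sup-norm distance less than $3\rho$ from $\mathcal G$.

Let $B(x)$ and $B_1(x)$ be the $K\times m$ matrices with columns $f'(x_i)$ and $f''(x_i)$. At a good point $x^0$, the matrix with columns $f^{(p+1)}(x_i^0)$ has norm at most $(\pi K)^p\sqrt{\Lambda m}$. Taylor expansion around $x^0$ therefore gives

$$
\|B(x)-B(x^0)\|\le CK\rho\sqrt{\Lambda n},\qquad \|B\|\le C\sqrt{\Lambda n},\qquad\|B_1\|\le CK\sqrt{\Lambda n}.
$$

Since $B(x^0)B(x^0)^T\succeq (m/\Lambda)I$, the choice of $\rho$ gives $\|(BB^T)^{-1}\|\le C\Lambda/n$. Transposes are taken without conjugation, so all these matrices are holomorphic in $x$. The columns of $B$ and $B_1$ have norms at most $C\sqrt K$ and $CK^{3/2}$.

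Set $\theta=(BB^T)^{-1}q$ and $Y=B^T\theta$. Then $BY=q$, and

$$
DY=\operatorname{diag}(B_1^T\theta)-B^T(BB^T)^{-1}\big(B_1\operatorname{diag}(B^T\theta)+B\operatorname{diag}(B_1^T\theta)\big).
$$

It follows that

$$
|Y|_\infty\le \frac{C\Lambda\sqrt K|q|}{n},\qquad
\|DY\|\le\frac{C\Lambda^3K^{3/2}|q|}{n},\qquad
\|DY\|_{\rm HS}\le\frac{C\Lambda^{7/2}K|q|}{\sqrt n}.
$$

For $q$ in the stated ball, the time-one map $\Theta_q$ of $\dot x=-Y(x)$ is therefore defined within distance $2\rho$ of $\mathcal G$. It is holomorphic in $(x,q)$ and moves each coordinate by at most $\rho/4$. It satisfies $V_m\circ\Theta_q=V_m-q$. By Gronwall's inequality, $A=D\Theta_q-I$ obeys

$$
\|A\|\le\tfrac12,\qquad\|A\|_{\rm HS}^2\le C\Lambda^7K^2|q|^2/n .
$$

**Step 2: change of variables.** Let $U$ be the real open $\rho$-neighbourhood of $\mathcal G$. Define the holomorphic function

$$
G(q)=\int_UF(V_m(x))\det D\Theta_q(x)\,dx .
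$$

The map $\operatorname{Re}\Theta_q:U\to\mathbb T^m$ is injective. Indeed, two points with the same image lie within $\rho/2$ of each other, and $\|A\|\le1/2$ on the segment joining them.

For real $q$, we obtain $G(q)=\int_{\Theta_q(U)}F(V_m+q)$. Running the flow backwards shows that $\Theta_q(U)\supset\mathcal G$. This proves the approximation bound.

For complex $q$, we compare determinants, as in proofs of exponential integrability of divergences [15]. The power series of the logarithm gives $|\log\det(I+A)-\operatorname{tr}A|\le\|A\|_{\rm HS}^2$. The same holds for $\operatorname{Re}A$, so

$$
|\det(I+A)|\le e^{2\|A\|_{\rm HS}^2}\det(I+\operatorname{Re}A).
$$

By injectivity, the integral of the last determinant over $U$ is at most one. This proves the bound on $G$.

Finally, $G$ is defined and bounded by a constant on the ball of radius $c\Lambda^{-4}n^{-1/2}$, because $K\le n$. The Schwarz lemma gives (3.1) inside this ball. Outside it, (3.1) follows from $|F|\le1$. ∎

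### 5.3. Proof of Lemma 3.3

For $l=1$, the claim follows from $m\|F_1\|_2^2\le1$. For $l\ge2$, fix $y$ and consider

$$
P(t)=F_l(y,\,y+t_2/K,\dots,y+t_l/K),\qquad t\in[-1,1]^{l-1}.
$$

Expanding the definition of $F_l$ writes $P$ as a signed sum of $2^l$ terms $\mathbb E\tilde F(V_{m'}+q(t))$. In each term, $\tilde F$ is a translate of $F$, we have $m'\ge n/2$, and

$$
q(t)=\sum_{j\in S}\big(f(y+t_j/K)-f(y)\big)\qquad\text{for some }S\subset\{2,\dots,l\}.
$$

For complex $|t_j|\le e$ we have $|q(t)|\le CkK^{-1/2}$. If $c_0$ is small, Lemmas 3.1(a) and 3.2 apply on this polydisc. They give $\varepsilon\le e^{-9k}$ and $|G(q(t))|\le\exp(CKk^2/n)\le e^k$.

By Cauchy's estimate, the homogeneous part of degree $p$ of $G(q(t))$ is at most $e^{k-p}$ on the real cube. Hence there is a polynomial $\tilde P$ of total degree at most $10k$ such that

$$
\sup_{[-1,1]^{l-1}}|P-\tilde P|\le2^{l+1}e^{-9k}.
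$$

Expand $\tilde P$ in products of orthonormal Legendre polynomials. Each one-dimensional factor has square at most $2$ at the origin. By Cauchy–Schwarz,

$$
|\tilde P(0)|^2\le2^{l-1}\binom{10k+l-1}{l-1}\operatorname{avg}|\tilde P|^2\le\kappa_l\operatorname{avg}|\tilde P|^2,\qquad \kappa_l=\frac{(40k)^{l-1}}{(l-1)!}\le e^{5k}.
$$

Here the average is over the cube. Consequently,

$$
|P(0)|\le(\kappa_l\operatorname{avg}P^2)^{1/2}+e^{-k}.
$$

When $y$ and $t$ are uniform, the argument of $F_l$ has density at most $K^{l-1}$ on $\mathbb T^l$. Also $\|F_l\|_2^2\le\binom ml^{-1}\le l!\,(2/n)^l$. Therefore

$$
\kappa_l\int\operatorname{avg}P^2\,dy\le\frac{2l}{n}\Big(\frac{80kK}{n}\Big)^{l-1}.
$$

Since $l\le2^{l-1}$, the lemma follows. ∎

### 5.4. Proof of Theorem 3.1

**(a)** Let $\Psi_y=f(y)\cdot\nabla$ and $\Psi'_y=f'(y)\cdot\nabla$. These operators commute with translations, and $\frac d{dy}T_y=\Psi_y'T_y$. Write

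$$
z_y=T_y\bar T^{-1}-1,\qquad\langle X\rangle=(\bar T^{\,n}XF)(0).
$$

The inverse is only notation. Every expression below has degree less than $n$ in the $z$'s, so $\bar T^{\,n}$ cancels all negative powers. We have

$$
\int z_y\,dy=0,\qquad\langle z_y^l\rangle=F_l(y,\dots,y),\qquad\frac d{dy}z_y=(1+z_y)\Psi_y' .
$$

Since $q_a=n^{-1}\sum_{i\ne j}a(x_i)(f(x_i)-f(x_j))$, exchangeability gives

$$
\mathbb E[q_a\cdot\nabla F(V)]=(n-1)\iint a(x)\big\langle(1+z_x)(1+z_y)(\Psi_x-\Psi_y)\big\rangle\,dx\,dy. \tag{5.2}
$$

Let $L(z)=\sum_{l=1}^k(-1)^{l-1}z^l/l$ be the truncated logarithm. It satisfies $(1+z)L'(z)=1-(-z)^k$. Integrating the derivative of $L(z_t)$ with respect to arc length yields

$$
\Psi_x-\Psi_y=L(z_x)-L(z_y)+\int_y^x(-z_t)^k\Psi_t'\,dt. \tag{5.3}
$$

Moreover, $(1+z)L(z)=z+\sum_{l=2}^{k+1}b_lz^l$ with $|b_l|\le1$. We insert the three terms of (5.3) into (5.2).

*First term.* The integration in $y$ removes the factor $1+z_y$. By Lemma 3.3, what remains is

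$$
(n-1)\int aF_1+O\big((\sqrt n\,\vartheta+kn^{-9})\|a\|_2\big).
$$

Here $n\int aF_1=\operatorname{Cov}(F(V),\sum_ia(x_i))$ and $|\int aF_1|\le n^{-1/2}\|a\|_2$.

*Second term.* The part linear in $z_y$ integrates to zero. For fixed $x$, the quantity $\langle(1+z_x)z_y^l\rangle$ is a diagonal Hoeffding kernel of $T_xF$, with $m=n-1$. By Lemma 3.3, the terms with $l\ge2$ contribute $O((\sqrt n\,\vartheta+kn^{-9})\|a\|_2)$.

*Third term.* For fixed $x$ and $y$, the integrand is

$$
(-1)^k\sum_{j=1}^Kf_j'(t)\,(T_xT_y\partial_jF)_k(t,\dots,t),
$$

where the kernels are taken with $m=n-2$. By Lemma 3.3, each kernel has diagonal $L^2$ norm at most $Cn^5n^{-10}$. The total contribution is $O(Kn^{-4}\|a\|_2)$.

Since $\sqrt n\,\vartheta=C\sqrt{K\log n}$, part (a) follows.

**(b)** Take $\Lambda$ from Lemma 3.1(b). Apply (3.1) to a shift of length $n^{-9}$ and use Taylor's formula. For deterministic $q,z\in\mathbb R^K$ and $n/4\le m\le n$, this gives

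$$
|q\cdot\mathbb E\nabla F(z+V_m)|\le C\Lambda^4\sqrt n\,|q|. \tag{5.4}
$$

Split the indices into three nearly equal blocks $I_1,I_2,I_3$. Then

$$
q_a=\sum_b\sum_{i\in I_b}a(x_i)f(x_i)-\sum_{b,b'}\Big(\frac1n\sum_{i\in I_b}a(x_i)\Big)\sum_{j\in I_{b'}}f(x_j).
$$

Each of these twelve vectors is independent of at least one block. Because $|f|\le1$ and $\int f=0$, each has expected length at most $n|\int af|+\sqrt n\|a\|_2$. For each vector, condition on the sensors outside such a block and apply (5.4). ∎

### 5.5. Proof of Theorem 2.1: Lower Bounds

Put $r=s+2$, $c_1=c_0/2$ and

$$
K=2\max\{M,\lceil n/\log^2n\rceil\}. \tag{5.5}
$$

Steps 1–3 treat parts 1 and 2, where $K=o(n)$.

**Step 1: hypotheses.** We use Assouad's method [16], with a random scale factor. Fix a nonzero $b\in C_c^\infty(0,1)$ with mean zero. For $J\le\sqrt n$ and $0\le l<J$, let $b_l(x)=J^{-r}b(Jx-l)$ on $(0,1)$. Let $\Pi$ be the projection onto cosine polynomials of degree at most $K/2$. Since $K/J\ge n^{1/3}$, the error $\|b_l-\Pi b_l\|_{C^r}$ decays faster than any power of $n$.

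Take independent uniform signs $\omega_l$, and an independent variable $\gamma$ with a fixed smooth density supported in $[0.9,1.1]$. The state is $\gamma w_\omega$, where

$$
w_\omega=1+\eta\sum_l\omega_l\,\Pi b_l .
$$

For a small constant $\eta$, the corresponding source $u$ lies in $\mathcal U^s$.

The functions $g_l=b_l-\beta b_l''$ have disjoint supports, mean zero and norm $\asymp J^{-s-1/2}$. Given an estimator, set $\hat\omega_l=\operatorname{sign}\langle\hat u,g_l\rangle$. Bessel's inequality gives

$$
\|\hat u-u\|_2\ge c\eta J^{-s}\Big(\frac{\#\{l:\hat\omega_l\ne\omega_l\}}J\Big)^{1/2}.
$$

Suppose that flipping any one sign changes the law of $v$, averaged over $\gamma$, by at most $1/2$ in total variation. Then each sign is misclassified with probability at least $1/4$. Since $\sqrt t\ge t$ on $[0,1]$, we get

$$
\mathcal R(n,M)\ge c\eta J^{-s}. \tag{5.6}
$$

**Step 2: smoothing.** Let $w$ be a cosine polynomial of degree at most $K/2$ with $1/2\le w\le 2$. Each $w\phi_j$ is a linear combination of $1$ and the components of $f$. For the state $\gamma w$, we can therefore write $v=S_w(\gamma n,\gamma V)$ with $S_w$ linear. Bernstein's inequality gives $\|S_w\|\le CK$.

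For $\zeta\in\mathbb R^M$, put $g=\sum_j\zeta_j\phi_j/w$. Then $S_w(\int g,\int gf)=\zeta$. Thus a shift of $v$ by $\zeta$ is induced by a shift of $(\gamma n,\gamma V)$ of length $O(|\zeta|)$.

Let $Z$ and $Z'$ be independent standard Gaussian vectors. By (3.1) and Lemma 3.1(b), replacing $V$ by $V+n^{-2}Z'$ costs $o(1)$ in total variation. Conditionally on $V$, the pair $(\gamma n,\gamma(V+n^{-2}Z'))$ has a smooth density. Since $|V|\le n$, its derivative in any unit direction has $L^1$ norm $O(n^2)$.

A shift of $v$ by $\zeta$ therefore costs at most $o(1)+Cn^2|\zeta|$. In particular, $v$ and $v+n^{-3}Z$ are $o(1)$ apart. Up to this error, it suffices to test the laws of $v$ against smooth functions $F$ with

$$
|F|\le1,\qquad|\nabla F|\le n^3,\qquad\|\nabla^2F\|\le2n^6 .
$$

For fixed $\gamma$, the function $\tilde F(V)=F(S_w(\gamma n,\gamma V))$ satisfies the derivative bounds of Theorem 3.1.

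**Step 3: flipping one sign.** Let $w$ run along the segment between two neighbouring $w_\omega$. Its velocity is $h=\pm2\eta\Pi b_l$. Put $a=h/w$ and $\phi=(\phi_j)_{j<M}$. The derivative of $\mathbb EF(v)$ along the segment is

$$
\mathbb E\sum_ia(x_i)\,\gamma w(x_i)\,\phi(x_i)\cdot\nabla F(v)
=\mathbb E[q_a\cdot\nabla\tilde F(V)]+\mathbb E[\bar a\,\gamma\,\partial_\gamma F(v)].
$$

The constant terms of $w\phi_j$ drop out of the first expectation because $\sum_i(a(x_i)-\bar a)=0$. Integration by parts in $\gamma$ bounds the second expectation by $C\|a\|_2$.

We have $\|a\|_2\le C\eta J^{-r-1/2}$. The function $h$ has a periodic primitive of norm at most $C\eta J^{-r-3/2}$, and $\|a-h\|_2\le CJ^{-r}\|h\|_2$. Integrating by parts and using the orthonormality of $f'$ gives $|\int af|\le C\eta J^{-r-3/2}$.

If $M\le c_1n/\log n$, Theorem 3.1(a) bounds the total variation by $C\eta\sqrt nJ^{-r-1/2}+o(1)$. Take $J=\lceil n^{1/(2s+5)}\rceil$ and $\eta$ small. Then (5.6) gives the lower bound in part 1.

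If $M=o(n)$, Theorem 3.1(b) and $J\le\sqrt n$ bound the total variation by $n^{3/2+o(1)}J^{-r-3/2}+o(1)$. This is at most $1/2$ for a suitable $J=n^{3/(2s+7)+o(1)}$, which is smaller than $\sqrt n$. Then (5.6) gives the lower bound in part 2.

**Step 4: arbitrary $M$.** Take $J=2n$ and omit $\Pi$. The support of $b_l$ contains a sensor with probability at most $1/2$. Hence (5.6) holds even for estimators that see the full data. This gives the lower bound in part 3. ∎

### 5.6. Proof of Theorem 2.1: Upper Bounds

In this subsection the sensors lie in $(0,1)$. For $u\in\mathcal U^s$, the maximum principle and the equation give $1/2\le w\le3/2$ and $\|w\|_{C^r}\le C$.

We use the interpolation inequality $\|g^{(j)}\|_\infty\le C\|g\|_\infty^{1-j/r}\|g\|_{C^r}^{j/r}$ for $j=1,2$. Suppose that $g$ is even, $\|g\|_{C^r}\le C$ and $A=\|g\|_\infty$. The inequality then implies

$$
\|g\|_{C^2}\le CA^{s/r},\qquad |g|\ge A/2\ \text{ on a subinterval of }[0,1]\text{ of length }cA^{1/r}. \tag{5.7}
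$$

**Part 1.** Let $J=\lfloor n^{1/(2s+5)}\rfloor$ and $\hat u=n^{-1}\sum_{j<J}(1+\beta\pi^2j^2)v_j\phi_j$. The squared bias is $O(J^{-2s})$ and the variance is $O(J^5/n)$. This gives the claimed rate.

**Part 3.** The functions $\phi_j$, $j<2n$, span the polynomials of degree less than $2n$ in $\cos\pi x$. They therefore distinguish any two measures on $[0,1]$ with at most $n$ atoms each. Since $d_i>0$, the summary determines the data almost surely.

Choose any source in $\mathcal U^s$ whose state $\hat w$ fits the data. Except with probability $n^{-s}$, every interval of length $C\log n/n$ contains a sensor, and hence a zero of $\hat w-w$. By (5.7), the error is then $O((\log n/n)^s)$. On the exceptional event it is bounded.

**Part 2.** Fix $0<\delta<1/40$. Since $\mathcal R$ is nonincreasing in $M$, we may take $M=\lceil C_\delta n/\log n\rceil$, with $C_\delta$ chosen below.

*Step 1: a smoothed count.* Let $\kappa$ be a Jackson kernel on $\mathbb T$ whose degree is less than $M/2$ and comparable to $M$. It is even and nonnegative, has Lebesgue integral one, and satisfies $\kappa(x)\le CM(1+M|x|)^{-4}$ for $|x|\le1$. For $x,y\in[0,1]$, put

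$$
H_y(x)=\int_{-y}^y\kappa(x-z)\,dz,\qquad D_y=H_y-\mathbf 1_{[0,y]},\qquad N(y)=\sum_iH_y(x_i).
$$

Then $H_y$ is a cosine polynomial, $0\le H_y\le1$, and $|D_y(x)|\le C(1+M|x-y|)^{-3}$. Because the indicator takes integer values,

$$
\zeta(y):=\mathbb Ee^{2\pi iN(y)}=\Big(\int_0^1e^{2\pi iD_y(x)}dx\Big)^n .
$$

For large $C_\delta$, it follows that $|\zeta|\ge(1-C/M)^n\ge n^{-\delta}$. The function $\zeta$ does not depend on $u$. Put $Z=e^{2\pi iN}/\zeta$.

With probability at least $1-n^{-2}$, the following three statements hold.

- (E1) Every subinterval of length $\ell\ge n^{\delta-1}$ contains between $n\ell/2$ and $2n\ell$ sensors.
- (E2) $|N(y)-ny|\le n^{2/3}$ for every $y$.
- (E3) $|\int_I(Z-1)\,dy|\le n^{2\delta}\sqrt{|I|/n}$ for every subinterval $I$.

Statement (E1) follows from binomial tail bounds. It implies

$$
\sum_i|D_y(x_i)|\le Cn^\delta,\qquad\sum_i|\partial_yH_y(x_i)|\le CMn^\delta\le n^{1+\delta}. \tag{5.8}
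$$

Statement (E2) follows from (5.8) and binomial tail bounds for the counts in $[0,y]$.

For $|I|\le1/n$, statement (E3) follows from $|Z|\le n^\delta$. For longer $I$, moving one sensor from $x$ to $x'$ changes $\int_IZ$ by at most $\Delta(x)+\Delta(x')$, where $\Delta(x)=2\pi n^\delta\int_I|D_y(x)|\,dy$. The Doob martingale of $\int_IZ$ therefore has increments at most $R=Cn^\delta/M$. Its total conditional variance is at most $W=Cn^{1+2\delta}|I|/M^2$.

By Freedman's inequality [17], the real and imaginary parts each deviate by more than $t$ with probability at most $2\exp(-t^2/(2W+2Rt))$. A union bound over endpoints in $n^{-1}\mathbb Z$, together with the bound for short intervals, proves (E3).

*Step 2: the estimator.* A *candidate* is a cosine polynomial $p$ of degree at most $M/2$, with rational coefficients, $1/2\le p\le3$ and $\|p\|_{C^r}\le C_2$. For each candidate, the function

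$$
\Phi_p(y)=\sum_id_i\,p(x_i)H_y(x_i)
$$

can be computed from $v$. Accept $p$ if, for all $y$ and $I$,

$$
|\Phi_p(y)-ny|\le2n^{2/3},\qquad\Big|\int_I\big(e^{2\pi i\Phi_p}/\zeta-1\big)\,dy\Big|\le2n^{2\delta}\sqrt{|I|/n}.
$$

Take the first accepted candidate in a fixed enumeration, and set $\hat u=(1-\beta\partial_x^2)(1/p)$. If none is accepted, set $\hat u=1$. The error is always bounded, so we may assume (E1)–(E3).

If $C_2$ is large, a de la Vallée Poussin approximation of $1/w$ gives a candidate with $\|pw-1\|_\infty\le CM^{-r}$. Since $r>2$, it satisfies $|\Phi_p-N|\le CnM^{-r}\le1/n$, and so it is accepted.

*Step 3: every accepted candidate is accurate.* For an accepted $p$, put

$$
a=pw-1,\qquad A=\|a\|_\infty,\qquad t(y)=\Phi_p(y)-N(y)=\sum_ia(x_i)H_y(x_i),\qquad\tau=\|t\|_\infty .
$$

We may assume $A\ge n^{-3r/(2r+3)}$, since otherwise the final bound below already holds. Then $A^{1/r}\ge n^{-3/7}$.

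Take the increment of $t$ across the interval that (5.7) supplies for $a$. On this interval $a$ has constant sign. By (E1) and (5.8),

$$
\tau\ge cnA^{1+1/r}-CAn^\delta\ge c'nA^{1+1/r}. \tag{5.9}
$$

The first acceptance condition and (E2) give $\tau\le3n^{2/3}$. Hence $A\le Cn^{-2/9}$.

Let $\tau_0=\min\{\tau,1/4\}$. Since $t$ is continuous and $t(0)=0$, there is $y_0$ with $|t(y_0)|=\tau_0$. Choose a subinterval $I\ni y_0$ of length $\tau_0n^{-1-3\delta}/A$. This length is at most one because $\tau\le nA$. By (5.8), we have $|t-t(y_0)|\le\tau_0n^{-2\delta}$ on $I$.

Put $\rho=n^{2\delta}(n|I|)^{-1/2}$. The averages of $Z$ and $Ze^{2\pi it}$ over $I$ are within $\rho$ and $2\rho$ of one, respectively. Since $|Z|\le n^\delta$,

$$
4\tau_0\le|e^{2\pi it(y_0)}-1|\le3\rho+2\pi\tau_0n^{-\delta}.
$$

Thus $\tau_0\le\rho$, which is equivalent to $\tau_0^3\le n^{7\delta}A$. The right side tends to zero, so $\tau_0=\tau$. Combining this with (5.9) gives

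$$
A\le Cn^{-(3-7\delta)r/(2r+3)}.
$$

Finally, apply (5.7) to $1/p-w=-a/p$. This yields $\|\hat u-u\|_\infty\le Cn^{-(3-7\delta)s/(2s+7)}$. Choosing $\delta$ small in terms of $\varepsilon$ proves part 2. ∎

### 5.7. Proof of Theorem 2.2

Under the prior, with independent standard normal $\xi_j$,

$$
u=\sum_j\frac{\xi_j\phi_j}{1+\alpha\pi^2j^2},\qquad w=\sum_j\sqrt{\lambda_j}\,\xi_j\phi_j,\qquad\lambda_j\asymp(1+j)^{-8}.
$$

Take $K$ as in (5.5).

**Step 1: including the noise.** Let $w$ and $h$ be cosine polynomials of degree at most $K/2$, with $1\le w\le3$. Let $F$ be Borel with $|F|\le1$. Write $\partial_h$ for the derivative with respect to the state in direction $h$. We claim that

$$
|\partial_h\mathbb EF(v)|\le C\sqrt n\Big(\|h\|_\infty+\sigma^{-1}\Big|\int h/w\Big|\Big). \tag{5.10}
$$

Given the sensors, $v$ is Gaussian with mean $b=\sum_iw(x_i)\phi(x_i)$ and covariance $\sigma^2\Gamma$, where $\Gamma=\sum_i\phi(x_i)\phi(x_i)^T$. Both $b$ and $\Gamma$ are affine functions of $V$. Their Lipschitz constants are $O(K)$ and $O(K^2)$, the latter in Hilbert–Schmidt norm.

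Let $\chi(V)\in[0,1]$ be a smooth cutoff that equals one when $\|\Gamma/n-I\|\le1/2$ and zero when $\|\Gamma/n-I\|\ge3/4$. It can be chosen so that

$$
\tilde F(V)=\chi(V)\int F\,d\mathcal N(b(V),\sigma^2\Gamma(V))
$$

has gradient $O(n)$.

Put $a=h/w$. In the direction $q_a$, the derivatives of $b$ and $\Gamma$ are

$$
\dot b=\sum_i(h-\bar aw)(x_i)\phi(x_i),\qquad\dot\Gamma=\sum_i(a(x_i)-\bar a)\phi(x_i)\phi(x_i)^T .
$$

On the event of Lemma 3.1(a), the cutoff is locally constant. There, the Gaussian score bounds for the mean and the covariance give

$$
\big|\partial_h\mathbb E[F\mid x]-q_a\cdot\nabla\tilde F(V)\big|
\le\frac{3\sqrt n\,|\bar a|}\sigma+\|\Gamma^{-1/2}\dot\Gamma\Gamma^{-1/2}\|_{\rm HS}
\le\frac{3\sqrt n\,|\bar a|}\sigma+2\sqrt M\|a\|_\infty .
$$

The complementary event has probability at most $n^{-10}$, and on it both derivatives are $O(n^2\|h\|_\infty)$. Also $\mathbb E|\bar a|\le|\int a|+n^{-1/2}\|a\|_2$ and $\sigma^{-1}\le\sqrt n$. Theorem 3.1(a) now gives (5.10).

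**Step 2: unresolved coefficients.** Let $\mathcal J$ be the set of integers in $[n^{1/8},2n^{1/8}]$. For a small fixed $\varepsilon_0$, the event $\mathcal E=\{\|w-2\|_{H^3(\mathbb T)}\le\varepsilon_0\}$ has prior probability $p_0>0$.

Fix $w\in\mathcal E$ and $j\in\mathcal J$, and put $h=\sqrt{\lambda_j}\phi_j$. The states $w+\theta h$, $0\le\theta\le1$, and their truncations to degree $K/2$ take values in $[1,3]$ and are bounded in $H^3$. Truncation changes the law of the data by at most $C\sqrt nK^{-3}/\sigma=o(1)$ in total variation.

For each truncated state $\tilde w$, the function $1/\tilde w$ is bounded in $H^3$. Hence

$$
\Big|\int\phi_j/\tilde w\Big|\le Cj^{-3}\le C\sigma .
$$

Since $\sqrt{\lambda_j}\le Cn^{-1/2}$, the right side of (5.10) is bounded by a constant. Thus, for a small constant $\eta$, increasing $\xi_j$ by $\eta$ changes the law of $v$ by at most $1/2$ in total variation, uniformly on $\mathcal E$.

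For an estimator $\hat\xi_j$, let $\pi_j(\xi)=\mathbb P(|\hat\xi_j-\xi_j|\ge\eta/2\mid\xi)$. With $e_j$ the $j$th coordinate vector, we have $\pi_j(\xi)+\pi_j(\xi+\eta e_j)\ge1/2$ on $\mathcal E$. Cauchy–Schwarz gives $\mathbb E\pi_j(\xi+\eta e_j)\le e^{\eta^2/2}(\mathbb E\pi_j)^{1/2}$. Therefore

$$
\mathbb P(|\hat\xi_j-\xi_j|\ge\eta/2)\ge c_2>0\qquad(j\in\mathcal J). \tag{5.11}
$$

Summing over $\mathcal J$ yields $\mathbb E\|\hat u-u\|_2^2\ge c\sum_{j\in\mathcal J}j^{-4}\ge cn^{-3/8}$.

**Step 3: comparison with the posterior.** The posterior of $\xi$ is Gaussian. Denote its mean by $m$. Its precision is

$$
Q=I+\sigma^{-2}\sum_ig(x_i)g(x_i)^T,\qquad g=(\sqrt{\lambda_j}\phi_j)_j .
$$

The expectation $\bar Q$ of $Q$ is diagonal, with entries $\bar Q_j=1+n\lambda_j/\sigma^2$. Independence of the sensors gives

$$
\mathbb E\|\bar Q^{-1/2}(Q-\bar Q)\bar Q^{-1/2}\|_{\rm HS}^2\le\frac4n\Big(\sum_j\frac{\bar Q_j-1}{\bar Q_j}\Big)^2\le\frac Cn\Big(\frac n{\sigma^2}\Big)^{1/4}\to0 .
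$$

So the event $\mathcal A=\{Q\succeq\bar Q/2\}$ has probability $1-o(1)$. On this event, the posterior covariance of $u$ has trace at most $C\sum_j(1+j)^{-4}/\bar Q_j\le C(\sigma^2/n)^{3/8}$.

We may assume that the expected divergence is finite. Let $\hat\xi_j$ be the mean of $\xi_j$ under $\nu(v)$. Apply the inequality $D_{\rm KL}(\nu\|\mu)\ge\int\ell\,d\nu-\log\int e^\ell d\mu$ to linear functions $\ell$ of $(\xi_j)_{j\in\mathcal J}$. On $\mathcal A$, this gives

$$
D_{\rm KL}(\nu(v)\|\mu_{(x,d)})\ge\frac14\sum_{j\in\mathcal J}\bar Q_j(\hat\xi_j-m_j)^2 .
$$

For $j\in\mathcal J$ we have $\bar Q_j\ge c\sigma^{-2}$. Chebyshev's inequality gives $\mathbb P(\mathcal A,\ |m_j-\xi_j|\ge\eta/4)\le C\sigma^2$. If $\sigma_0$ is small, (5.11) then implies

$$
\mathbb P(\mathcal A,\ |\hat\xi_j-m_j|\ge\eta/4)\ge c_2/2 .
$$

Taking expectations and summing over $\mathcal J$ proves the bound $c\sigma^{-2}n^{1/8}$. ∎

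### 5.8. Proof of Proposition 2.1

Let $\nu$ be the posterior obtained when $w$ is replaced in the likelihood by its first $M$ cosine terms. It depends on the data only through $v$ and the sums $\sum_i\phi_j(x_i)\phi_l(x_i)$, $j,l<M$. The enlarged summary determines both.

Fix the sensors. Let $P$ and $P^M$ be the joint laws of $(\xi,d)$ in the exact and truncated models, and put $\delta_0=n\sigma^{-2}\sum_{j\ge M}\lambda_j\le\delta$. The chain rule for relative entropy gives

$$
\mathbb E_{P^M}D_{\rm KL}(\nu\|\mu_{(x,d)})\le D_{\rm KL}(P^M\|P)\le\delta_0 .
$$

As a function of $d$, the divergence on the left is a nonnegative constant plus a nonnegative quadratic form.

Under both laws, $d$ is centred. Its covariance under $P$ exceeds its covariance under $P^M$ by a positive semidefinite matrix of trace at most $2\sigma^2\delta_0$. The covariance under $P^M$ is at least $\sigma^2I$. Hence $\operatorname{Cov}_P(d)\preceq(1+2\delta_0)\operatorname{Cov}_{P^M}(d)$, and the expectation under $P$ is at most $\delta_0(1+2\delta_0)$. ∎
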